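# ANALYSIS OF A SINGLE-EXPONENTIAL APPROXIMATION SCHEME FOR SCHEDULING UNRELATED PARALLEL MACHINES

Claude

*Autonomous unpublished manuscript*

A set of $n$ jobs must be distributed over $m$ unrelated parallel machines, without preemption, so that the last job finishes as early as possible. For every $0<\varepsilon\le 1/2$, a deterministic heuristic is given which has a worst-case performance ratio of at most $1+\varepsilon$ and uses
$$m^{O(1)}n+\bigl(O(\varepsilon^{-1}\log\varepsilon^{-1})\bigr)^{m+O(1)}$$
arithmetic operations, where all implied constants are absolute. For fixed $\varepsilon$ the second term is $2^{O(m)}$, compared with $2^{O(m\log m)}$ in the best previous bound. The heuristic attaches integer weights to the machines, and these determine which jobs are left to a linear program. It is also shown that, for any fixed $\varepsilon\le 2^{-16}$ and $\gamma>0$, attaining the ratio $1+\varepsilon$ in $(1/\varepsilon)^{\gamma m}$ time would solve 3-satisfiability with $N$ clauses in $2^{O(\gamma N)}$ time, apart from polynomial factors.

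## 1. Introduction

We are given jobs $1,\dots,n$ and machines $1,\dots,m$, where $m\ge2$. A *schedule* assigns every job to one machine, and job $j$ occupies machine $i$ for a positive rational *processing time* $p_{ij}$ if it is assigned there. The *load* of a machine is the total processing time of its jobs. We seek a schedule whose largest load, or *maximum completion time*, is as small as possible.

The machines are called *unrelated* because nothing is assumed about the matrix $(p_{ij})$. They are *uniform* if its rows are proportional and *identical* if its rows are equal. Two identical machines already give an NP-hard problem [13]. We write $C^*_{\max}$ for the optimal value and $C^{\rm H}_{\max}$ for the value delivered by a heuristic H. The *worst-case performance ratio* of H is the supremum of $C^{\rm H}_{\max}/C^*_{\max}$ over all instances. Time is measured in arithmetic operations, including comparisons and integer parts, on numbers whose length is polynomial in the input length and $1/\varepsilon$.

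Potts [15] obtains the ratio 2 by solving a linear program and then comparing up to $m^{m-1}$ assignments of its fractional jobs. His theorem has been strengthened in two directions. The first removes the enumeration. Lenstra, Shmoys and Tardos [14] reach the ratio 2 in polynomial time and show that any ratio below $3/2$ is NP-hard to attain. Shchepin and Vakhania [18] reach $2-1/m$. Azar, Panigrahi and Vardi [1] exclude every constant ratio below 2 in polynomial time, under an assumption on the complexity of satisfiability.

The second direction, which is ours, accepts an exponential dependence on $m$ and asks for the ratio $1+\varepsilon$. The early dynamic program of Horowitz and Sahni [9] achieves this with $m$ in the exponent of $n$. Jansen and Porkolab [12] need $n(m/\varepsilon)^{O(m)}$ time, and Fishkin, Jansen and Mastrolilli [7] need $O(n)+(\varepsilon^{-1}\log m)^{O(m^2)}$. The best bound known to us is that of Jansen and Mastrolilli [11], who apply dynamic programming to some jobs and linear programming to the others and need
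$$O(n)+2^{O(m\log(m/\varepsilon))}$$
time; see also the recent account in [5]. (In these quoted bounds, $O(n)$ conceals a factor depending on $m$.) When $\varepsilon<1/m$, the second term is $(1/\varepsilon)^{O(m)}$. When $\varepsilon$ is fixed, it is $m^{O(m)}$, just as in Potts's enumeration. For a fixed number of uniform machines, Chen et al. [5] give a randomized scheme which needs $n+(1/\varepsilon)^{m-1}$ time up to logarithmic factors.

Section 2 introduces a heuristic which has ratio at most $1+\varepsilon$ and whose running time is $(1/\varepsilon)^{O(m)}$ times a polynomial, for all $m$ and all $0<\varepsilon\le1/2$. The new ingredient is a rule, based on machine weights, for dividing the jobs between dynamic and linear programming. Section 3 contains the main result: a modified heuristic attains the same ratio in $m^{O(1)}n+(O(\varepsilon^{-1}\log\varepsilon^{-1}))^{m+O(1)}$ time. Thus $m$ disappears from the base of the exponential, and the coefficient of $m$ in the exponent becomes one. Section 4 relates further reductions of the exponent to satisfiability, and Section 5 discusses consequences and limitations.

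## 2. The weighting heuristic

Let $0<\varepsilon\le1/2$, and let $q=2^\lambda$ be the smallest power of two with $q\ge16/\varepsilon$. Then $32\le q<32/\varepsilon$. Logarithms have base 2. Inequalities between vectors hold coordinatewise, and a scalar which is added to or compared with a vector applies to each coordinate. We write $\|v\|=\sum_i|v_i|$, and $\|v\|_2$ for the Euclidean norm.

Put $d_j=\min_i p_{ij}$ and $D=\sum_j d_j$, so that
$$D/m\le C^*_{\max}\le D. \tag{1}$$
Following Hochbaum and Shmoys [8], we work with trial values $T\ge D/m$. A *test* for $T$ either fails or returns a schedule of value at most $(1+7/q)T$, and it must not fail when $T\ge C^*_{\max}$.

Let $T_k=kD/(mq)$. By (1), we have $T_{q-1}<C^*_{\max}$, and a test for $T_{mq}$ succeeds. Bisection therefore finds, with $O(\log(mq))$ tests, an index $k\ge q$ such that $T_{k-1}<C^*_{\max}$ and the test for $T_k$ succeeds. Since $T_k-T_{k-1}\le C^*_{\max}/q$, the resulting schedule has value at most
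$$(1+7/q)(1+1/q)\,C^*_{\max}\le(1+9/q)\,C^*_{\max}. \tag{2}$$
It remains to design a test. In doing so we divide all processing times by $T$, so that $T=1$ and $D\le m$.

Let $I_j=\{i: p_{ij}\le1/q\}$. A job can safely be left to linear programming if it is confined to the machines of $I_j$. The difficulty is that a job with very small $d_j$ may be processed outside $I_j$ in an optimal schedule. Returning all such jobs to their fastest machines is harmful if they share the same fastest machine. A common threshold for "very small" would therefore have to decrease with $m$. We give each machine its own threshold.

Let $A$ be the set of vectors $a=(a_1,\dots,a_m)$ of positive integer *weights* with sum $2m$. By counting and by the inequality of the arithmetic and geometric means,
$$|A|=\binom{2m-1}{m-1}\le4^m,\qquad \prod_{i=1}^m a_i\le2^m\quad(a\in A). \tag{3}$$
Job $j$ is *long* for $a$ if
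$$a_ip_{ij}>1/q^2\qquad(i=1,\dots,m), \tag{4}$$
and it is *short* for $a$ otherwise. A short job has $I_j\neq\emptyset$.

**Lemma 1.** *If $C^*_{\max}\le1$, then there are a vector $a\in A$ and a schedule of value at most $1+1/q$ in which the long jobs contribute at most 1 to each load and every short job $j$ is on a machine of $I_j$.*

**Proof.** Take an optimal schedule, and let $B$ be the set of jobs whose processing time in it exceeds $1/q$. Then $|B|\le mq$.

Let the machines $i=1,\dots,m$ claim jobs of $B$ in turn. Machine $i$ lists the jobs of $B$ which are still unclaimed in non-decreasing order of $p_{ij}$. It claims the longest initial segment whose total processing time on $i$ is at most $1/q$. If this segment has $k_i$ jobs, then $\sum_i k_i\le mq$. The integers $\lfloor k_i/q\rfloor+1$ therefore have sum at most $2m$. Increasing the first of them if necessary gives a vector $a\in A$ with $qa_i\ge k_i+1$ for all $i$.

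Suppose that $j\in B$ is never claimed, and consider any machine $i$. The first $k_i+1$ jobs in its list have total processing time greater than $1/q$, and none of them takes longer than $p_{ij}$. Hence
$$qa_ip_{ij}\ge(k_i+1)p_{ij}>1/q.$$
As this holds for every $i$, job $j$ is long.

Consequently, every short job of $B$ has been claimed. Move each such job to the machine which claimed it. This machine belongs to $I_j$, and no load increases by more than $1/q$. The short jobs outside $B$ are already on machines of $I_j$, and no long job has moved. □

By (4), an assignment of the long jobs with loads at most 1 places fewer than $a_iq^2$ of them on machine $i$. We call $a$ *admissible* if it has at most $2mq^2$ long jobs. The vector in Lemma 1 is admissible.

For an admissible $a$, a finite set $V$ of vectors with $0\le v\le1+1/q$ is called a *cover* if it has the following properties.

(V1) For every $v\in V$, some assignment of the long jobs has a load vector at most $v$.

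(V2) For every assignment of the long jobs with load vector $\ell\le1$, some $v\in V$ satisfies $v\le\ell+1/q$.

A cover can be found by the dynamic program of [9]. For each long job, round $p_{ij}$ up to a multiple of $1/(a_iq^3)$. By (4), this multiplies it by at most $1+1/q$. Introduce the long jobs one at a time, and keep every attainable rounded load vector which is at most $1+1/q$, together with one assignment attaining it. The final set satisfies (V1) and (V2). At each stage the number of vectors is at most
$$\prod_{i=1}^m 2a_iq^3\le(4q^3)^m. \tag{5}$$

Each $v\in V$ leaves to the short jobs the capacities $c_i(v)=(q+2-\lfloor qv_i\rfloor)/q$. These lie in $\Gamma=\{1/q,2/q,\dots,(q+2)/q\}$ and satisfy
$$1+2/q\le v+c(v)\le1+3/q. \tag{6}$$
For $c\in\Gamma^m$, let ${\rm LP}(a,c)$ be the following system, which has a variable $x_{ij}$ for each short job $j$ and each $i\in I_j$:
$$\sum_j p_{ij}x_{ij}\le c_i\quad(i=1,\dots,m),\qquad \sum_{i\in I_j}x_{ij}=1\quad(j\text{ short}),\qquad x_{ij}\ge0 .$$
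Non-negative variables which sum to one for each job form a *fractional assignment*. A job is *fractional* if at least two of its variables are positive. The next lemma is the rounding argument of Lenstra, Shmoys and Tardos [14], which extends that of Potts [15]. We include the proof for the sake of its time bound.

**Lemma 2.** *In $m^{O(1)}n$ time, a fractional assignment can be changed, without altering a load or making a zero variable positive, so that its fractional jobs are matched to distinct machines on which they have positive variables.*

**Proof.** Associate with $x_{ij}$ the column having entry 1 in the row of job $j$ and entry $p_{ij}$ in the row of machine $i$. Introduce the jobs one at a time. After each introduction, as long as the columns of the positive variables of the introduced jobs are linearly dependent, move along a dependency until some variable vanishes. Loads and job totals are preserved, and there are at most $mn$ such steps in all.

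When the columns are independent, any $s$ fractional jobs own at least $2s$ independent columns. These columns meet only $s$ job rows, so they meet at least $s$ machine rows. In particular, $s\le m$. A job with one positive variable takes part in no dependency, so each step involves at most $m+1$ jobs and takes $m^{O(1)}$ time. At the end, the same count verifies Hall's condition for the required matching. □

If only variables with $i\in I_j$ are positive, then placing each fractional job on its matched machine increases each load by at most $1/q$.

We can now specify the test. For every admissible $a$, compute a cover $V$, and solve ${\rm LP}(a,c(v))$ for every $v\in V$. As soon as a feasible system is found, round its solution by Lemma 2, add the assignment of long jobs stored with $v$, and return the schedule. If no system is feasible, the test fails. Bisection with this test is called heuristic WLP, for weighting and linear programming.

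By (3) and (5), a test solves at most $(16q^3)^m$ linear programs. The work of its dynamic programs exceeds this bound by at most a polynomial factor.

**Theorem 1.** *For $0<\varepsilon\le1/2$, we have $C^{\rm WLP}_{\max}/C^*_{\max}\le1+\varepsilon$. The running time is $(O(\varepsilon^{-3}))^m$ times a polynomial in the input length and $1/\varepsilon$.*

**Proof.** The time bound has just been established. By (V1), (6) and Lemma 2, any schedule returned by the test has loads at most $v+c(v)+1/q\le1+4/q$.

Suppose that $C^*_{\max}\le1$. Take the vector $a$ and the schedule of Lemma 1, and let $\ell$ be the load vector of its long jobs. By (V2), some $v\in V$ has $v\le\ell+1/q$. The load vector of the short jobs is at most
$$1+1/q-\ell\le1+2/q-v\le c(v).$$
Thus ${\rm LP}(a,c(v))$ is feasible, and the test does not fail. The ratio follows from (2). □

## 3. Analysis of a modified heuristic

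Heuristic WLP uses about $q^3$ load values for each machine, and it solves a linear program for each combination of values. We first reduce $q^3$ to $O(q\log q)$, and then treat all the linear programs together. Until Lemma 6, we continue to assume that $T=1$ and $D\le m$. Powers of $m$ are absorbed into factors $2^{O(m)}$ without comment.

Sets of load vectors are added along a binary tree by fast convolution, as in algorithms for subset sum [3] and for uniform machines [5]. Our tree has height of order $\log(mq)$, so allowing the same error at each level would put $\log m$ into the base of the running time. We avoid this by using the fact that each machine receives few long jobs.

**Lemma 3.** *For an admissible $a$, a cover can be computed in $(O(\lambda q))^mq^2\lambda^{O(1)}$ time. For any one of its members, an assignment as in* (V1) *can be recovered within the same bound.*

**Proof.** Let $K=32\lambda q$, and choose the integer $H$ with $2mq^2\le2^H<4mq^2$. Place the long jobs at leaves of a complete binary tree of height $H$. Fill the remaining leaves with dummy jobs whose processing times are all zero. For $r=0,\dots,2H$, let $R_r$ round coordinate $i$ of a vector up to a multiple of $2^{-r}/(Ka_i)$, for every $i$.

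At a leaf $u$, let $V(u)$ consist of the load vectors of the $m$ assignments of its job. At a node $u$ with children $u'$ and $u''$, let $V_r(u)$ consist of those vectors
$$v=R_r(v')+R_r(v''),\qquad v'\in V(u'),\quad v''\in V(u''),$$
for which $\|v\|\le2m2^{-r}$, and put $V(u)=\bigcup_rV_r(u)$. Let $V$ be the set of vectors at the root which are at most $1+1/q$. Since all rounding is upwards, (V1) holds.

To prove (V2), fix an assignment of the long jobs with load vector $\ell\le1$. Let $\ell(u)$ be the load vector of the jobs below $u$, and let $W(u)=\|\ell(u)\|$. If $u$ has height $h$, then $W(u)\le\min\{m,2^h\}$. If $W(u)>0$, then (4) gives $W(u)>1/(2mq^2)\ge m2^{-2H}$. In that case there is an $r(u)\in\{0,\dots,2H\}$ with
$$m2^{-r(u)-1}<W(u)\le m2^{-r(u)}.$$
If $W(u)=0$, put $r(u)=0$. Define $v(u)=\ell(u)$ at the leaves, and
$$v(u)=R_{r(u)}(v(u'))+R_{r(u)}(v(u''))$$
at the other nodes. Zero coordinates are not changed by rounding. Hence the rounding at $u$ adds nothing to coordinate $i$ if $\ell_i(u)=0$, and otherwise it adds at most
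$$\frac{2\cdot2^{-r(u)}}{Ka_i}\le\frac{4W(u)}{mKa_i}. \tag{7}$$

Put $s_h=\min\{1,q^22^h/m\}$. The terms with $2^h\le m/q^2$ have sum at most 2. The other indices $h\le H$ satisfy $m/q^2<2^h<4mq^2$, so there are at most $4\lambda+2$ of them. Therefore
$$\frac4K\sum_{h=1}^Hs_h\le\frac{4(4\lambda+4)}{K}\le\frac1q. \tag{8}$$

Consider the nodes of height $h$ in the subtree rooted at $u$. Their values of $W$ sum to $W(u)$, and each has at most $\min\{m,2^h\}\le ms_h$ non-zero coordinates. By (7), together they add at most $4s_hW(u)/K$ to $\|v(u)\|$. Summing over $h$ and using (8), we obtain
$$\|v(u)\|\le(1+1/q)W(u)\le2m2^{-r(u)}.$$
It follows by induction that $v(u)\in V(u)$ for every $u$.

Now fix a machine $i$. It has fewer than $a_iq^2$ long jobs, so fewer than $a_iq^2$ nodes of height $h$ have $\ell_i(u)>0$. Their values of $W$ sum to at most
$$\min\{m,\,a_iq^22^h\}\le ma_is_h.$$
By (7), together they add at most $4s_h/K$ to coordinate $i$. By (8), the vector at the root is at most $\ell+1/q$. It therefore belongs to $V$, and (V2) holds.

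It remains to compute the sets. Represent $v\in V_r(u)$ by the integers $z_i=2^rKa_iv_i$. The condition $\|v\|\le2m2^{-r}$ becomes $\sum_iz_i/(2Ka_i)\le m$. Thus the integers $\lfloor z_i/(2Ka_i)\rfloor+1$ have sum at most $2m$, and $z$ lies in one of the boxes
$$Q_b=\{z\in\mathbb Z^m:\ 0\le z_i<2Ka_ib_i\ \ (i=1,\dots,m)\},\qquad b\in A.$$
By (3), there are at most $4^m$ boxes, each with at most $(8K)^m$ points. In particular, $|V_r(u)|\le(32K)^m$.

If a sum of two non-negative integer vectors lies in $Q_b$, then so do both summands. For each $b$, restrict the two rounded sets to $Q_b$ and encode their members as integers in the mixed radix with bases $4Ka_ib_i$. Addition causes no carries. All sums can therefore be read from the product of two zero-one polynomials of degree less than $(16K)^m$. Fast multiplication [17] finds this product in time linear in the degree, up to logarithmic factors. Sums which violate the norm condition are discarded.

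There are fewer than $4mq^2$ internal nodes and $O(\lambda+\log m)$ values of $r$, which gives the stated bound. To recover an assignment, descend from the root. At each node, scan the rounded set of one child and search the sorted rounded set of the other for the complementary vector. □

We turn to the short jobs. Let $M=m(q+1)$, and let $Y$ be the set of non-negative integer vectors $y$ with $\|y\|\le M$. Then
$$|Y|=\binom{M+m}{m}\le(e(q+2))^m.$$
For a job with $I_j\ne\emptyset$, put $g_j(y)=\min_{i\in I_j}y_ip_{ij}$. Let $g^a(y)$ be the sum of $g_j(y)$ over the jobs which are short for $a$. We call $c\in\Gamma^m$ *acceptable* for $a$ if
$$g^a(y)\le y\cdot c\qquad\text{for all }y\in Y. \tag{9}$$
This is a discrete form of the dual condition for feasibility. The iteration in the following proof is a form of Blackwell's approachability procedure [2].

**Lemma 4.** *If ${\rm LP}(a,c)$ is feasible, then $c$ is acceptable for $a$. If $c$ is acceptable for $a$, then an assignment of the short jobs with load vector at most $c+4/q$ can be found in $(mq)^{O(1)}n$ time.*

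**Proof.** A feasible $x$ gives $g^a(y)\le\sum_{i,j}y_ip_{ij}x_{ij}\le y\cdot c$, which proves the first statement.

For the second, put $c'=c+2/q$ and note that $c\le c'\le2$. Start with $z^0=0$. In iteration $t$, let $\hat z=mqz^{t-1}/\|z^{t-1}\|$, or $\hat z=0$ if $z^{t-1}=0$. Put $y_i=\lfloor\hat z_i\rfloor+1$, so that $y\in Y$. Assign each short job $j$ to a machine attaining $g_j(y)$, let $\ell^t$ be the resulting load vector, and set
$$z^t=\max\{0,\ z^{t-1}+\ell^t-c'\}$$
coordinatewise.

By (9), we have $y\cdot\ell^t=g^a(y)\le y\cdot c$. As $y\ge1$, this gives $\|\ell^t\|\le2M$, and hence $\|\ell^t-c'\|_2\le3M$. If $z^{t-1}\neq0$, then $\hat z\le y\le\hat z+1$ and $\|\hat z\|=mq$ give
$$\hat z\cdot\ell^t\le y\cdot c\le\hat z\cdot c+2m=\hat z\cdot c'.$$
Thus $z^{t-1}\cdot(\ell^t-c')\le0$ in every case, and so
$$\|z^t\|_2^2\le\|z^{t-1}\|_2^2+9M^2.$$
After $L=(3Mq)^2$ iterations,
$$\frac1L\sum_{t=1}^L(\ell^t-c')\le\frac{z^L}{L}\le\frac{3M}{\sqrt L}=\frac1q.$$
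The average of the $L$ assignments therefore has load vector at most $c+3/q$, and it uses only pairs with $i\in I_j$. Rounding it by Lemma 2 adds at most $1/q$. □

Condition (9) can be decided for all $a$ and $c$ with only one pass through the full set of jobs.

**Lemma 5.** *All admissible vectors $a$, together with their long jobs and their acceptable vectors $c\in\Gamma^m$, can be listed in $(mq)^{O(1)}n+(O(q))^mq^2\lambda^{O(1)}$ time.*

**Proof.** Tables are kept in balanced search trees, at a cost of $(m\lambda)^{O(1)}$ per access. A job which is long for some $a$ has $d_j>1/(2mq^2)$. Since $D\le m$, there are at most $2m^2q^2$ such jobs. We list them once, and inspect only this list to find the long jobs for each $a$.

Next we tabulate $g(y)=\sum_{j:I_j\ne\emptyset}g_j(y)$ on $Y$. For a job with $I_j\neq\emptyset$ and a real $t\ge0$, define the integer vector $z^j(t)$ by
$$z^j_i(t)=\begin{cases}\lfloor t/p_{ij}\rfloor+1&\text{if }i\in I_j,\\0&\text{otherwise.}\end{cases}$$
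For $y\in Y$, we have $g_j(y)>t$ if and only if $z^j(t)\le y$. Hence $g_j(y)$ is the length of the interval $\{t\ge0:z^j(t)\le y\}$.

The function $z^j$ is a non-decreasing step function whose norm grows by at least one at each jump. It therefore takes at most $M$ values in $Y$, and these can be generated in order in $O(mM)$ time. Starting from a zero table $w$ on $Y$, add to $w(z)$ the length of the interval on which $z^j(t)=z$, for each job and each such value $z$. This takes $(mq)^{O(1)}n$ time, and afterwards
$$g(y)=\sum_{0\le z\le y}w(z).$$
Since $Y$ is closed under decreasing a positive coordinate, all these sums are obtained by forming cumulative sums along each of the $m$ coordinates in turn, as in the method of Yates [19]. For each admissible $a$, the table of $g^a$ follows by subtracting the terms of at most $2mq^2$ long jobs.

Finally, for $k=0,\dots,m$, let
$$F_k(c_1,\dots,c_k;\,y_{k+1},\dots,y_m)=\max\Bigl\{g^a(y)-\sum_{i\le k}y_ic_i\Bigr\},$$
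where the maximum is over those $y_1,\dots,y_k$ for which $y\in Y$. Then $F_0=g^a$, and each entry of $F_k$ equals
$$\max_{0\le y_k\le M-y_{k+1}-\dots-y_m}\bigl\{F_{k-1}(c_1,\dots,c_{k-1};\,y_k,\dots,y_m)-y_kc_k\bigr\}.$$
This is a maximum of at most $M+1$ terms. Since $M+m=m(q+2)$, the number of entries of $F_k$ is
$$(q+2)^k\binom{M+m-k}{m-k}\le(q+2)^m\frac{m^{m-k}}{(m-k)!}\le(e(q+2))^m.$$
A vector $c$ is acceptable precisely when $F_m(c)\le0$. Summing the work over the at most $4^m$ vectors $a$ gives the stated bound. □

Our last preparation removes the factor $q^{O(1)}$ from the term which is linear in $n$. It is a version of the grouping technique of Fishkin, Jansen and Mastrolilli [7], and it is applied once, to the original instance.

**Lemma 6.** *In $O(mn)+(mq)^{O(1)}$ time, one can construct an instance with*
$$n'\le\min\{n,\ m^2q+(2q\log(mq))^m\}$$
*jobs and with optimal value at most $(1+2/q)C^*_{\max}$. Any schedule of value $Z$ for it yields, in $O(mn)$ time, a schedule of value at most $(1+2/q)Z$ for the original instance.*

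**Proof.** If $p_{ij}/d_j\ge mq$, let $\rho_{ij}=mq$. Otherwise, take the integer $s\ge0$ with $2^s\le p_{ij}/d_j<2^{s+1}$, and obtain $\rho_{ij}$ by rounding this quotient down to a multiple of $2^s/q$. There are at most $2q\log(mq)$ possible values. In the second case $\rho_{ij}$ depends only on $\lfloor qp_{ij}/d_j\rfloor$, so it can be read from a table of size $mq^2$. Replace $p_{ij}$ by $\rho_{ij}d_j\le p_{ij}$. This leaves $d_j$ unchanged.

Call $(\rho_{1j},\dots,\rho_{mj})$ the *type* of job $j$, and collect the jobs of each type by radix sorting. Let $\theta=D/(m^2q)$. Within each type, combine the jobs with $d_j<\theta$ into groups whose sums of $d_j$ lie in $[\theta,2\theta)$, apart from at most one group with a smaller sum. Each group becomes one job, whose processing times are the sums of those of its members. At most $D/\theta=m^2q$ jobs of the new instance have minimum processing time at least $\theta$, and there is at most one other job of each type. This proves the bound on $n'$.

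Take an optimal schedule of the original instance. It divides the total $d_j$ of the grouped jobs of each type among the machines in certain proportions. Divide every group of that type in the same proportions, and leave the ungrouped jobs in place. This fractional assignment of the new instance has loads at most $C^*_{\max}$. By Lemma 2, we may assume that at most $m$ groups are fractional. Placing these on their fastest machines adds at most $2m\theta\le2C^*_{\max}/q$ to any load, by (1).

Conversely, take a schedule of value $Z$ for the new instance and dissolve the groups. The jobs which lie on machines with $\rho_{ij}=mq$ have total $d_j$ at most $mZ/(mq)=Z/q$. Move them to their fastest machines. Restoring the original processing time of any other job multiplies it by at most $1+1/q$. The resulting value is at most $(1+2/q)Z$. □

The modified heuristic WLP′ constructs the instance of Lemma 6, applies bisection to it, and converts the resulting schedule back. Its test first computes the lists of Lemma 5. For each admissible $a$, it then computes the cover $V$ of Lemma 3 and looks for a $v\in V$ such that $c(v)$ is acceptable. For the first such pair $(a,v)$, it assigns the long jobs by Lemma 3 and the short jobs by Lemma 4, and returns the schedule. If there is no such pair, the test fails.

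**Theorem 2.** *For all $m\ge2$ and $0<\varepsilon\le1/2$, we have $C^{\rm WLP'}_{\max}/C^*_{\max}\le1+\varepsilon$. Heuristic* WLP′ *is deterministic and uses*
$$m^{O(1)}n+\bigl(O(\varepsilon^{-1}\log\varepsilon^{-1})\bigr)^{m+O(1)}$$
*arithmetic operations, where all implied constants are absolute.*

**Proof.** By (V1), (6) and Lemma 4, a schedule returned by the test has loads at most $v+c(v)+4/q\le1+7/q$. Suppose that the scaled instance has optimal value at most 1. The proof of Theorem 1 applies to any cover, so it provides a pair $(a,v)$ for which ${\rm LP}(a,c(v))$ is feasible. By Lemma 4, the vector $c(v)$ is acceptable, and the test does not fail. From (2), Lemma 6 and $q\ge32$, we obtain
$$C^{\rm WLP'}_{\max}/C^*_{\max}\le(1+2/q)^2(1+9/q)\le1+16/q\le1+\varepsilon.$$

Each of the $O(\log(mq))$ tests uses Lemma 5 once, Lemma 3 for at most $4^m$ vectors $a$, and the construction of Lemma 4 at most once. Since $\lambda^{O(1)}=O(q)$, the total time is
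$$O(mn)+(mq)^{O(1)}n'+(O(\lambda q))^{m+3}.$$
If $q\le m$, the middle term is at most $m^{O(1)}n$. If $q>m$, then $\log(mq)\le2\lambda$ and $n'\le m^2q+(4\lambda q)^m$, so the middle term is $(O(\lambda q))^{m+O(1)}$. Finally, $\lambda q=O(\varepsilon^{-1}\log\varepsilon^{-1})$. □

## 4. Analysis of the exponent

The exponential term in Theorem 2 is $2^{O(m\log(1/\varepsilon))}$. For identical machines, Chen, Jansen and Zhang [6] and Bringmann, Dürr and Węgrzycki [4] relate exponents of this kind to satisfiability by reductions in which the required accuracy grows with the instance. For unrelated machines, a single fixed accuracy suffices. The proof stores constraints in the digits of the processing times, as in Karp's reduction to knapsack [13].

**Theorem 3.** *There is an absolute constant $\kappa$ with the following property. Suppose that, for some fixed $0<\varepsilon\le2^{-16}$ and $\gamma>0$, a heuristic has ratio at most $1+\varepsilon$ and running time $(1/\varepsilon)^{\gamma m}$ times a polynomial in the input length. Then 3-satisfiability with $N$ clauses can be decided in time $2^{\kappa\gamma N}$ times a polynomial in $N$.*

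**Proof.** We begin with a standard passage to one-in-three satisfiability (compare [16]). A clause $l_1\vee l_2\vee l_3$ is true precisely when the equations
$$\bar l_1+t_1+t_2=1,\qquad t_2+l_2+t_3=1,\qquad t_3+t_4+\bar l_3=1$$
have a solution in new zero-one variables $t_1,\dots,t_4$. A chain $u_1+u_2=1,\ u_2+u_3=1,\dots$ supplies a separate copy of a variable, or of its negation, for each occurrence. We obtain an equivalent system of $O(N)$ equations. Each equation $E$ requires a sum of $|E|\in\{2,3\}$ distinct zero-one variables to equal one, and each variable occurs in at most three equations.

Let $k$ be the largest integer with $4^k<1/\varepsilon$, so that $k\ge7$. An equation shares variables with at most six others. Colour the equations greedily with seven colours so that equations sharing a variable have different colours, and divide each colour class evenly into $\lfloor k/7\rfloor$ parts. Give each part its own *digit* in $\{0,\dots,k-1\}$. Each digit then belongs to at most $\mu=O(N/k+1)$ equations.

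Partition the equations into at most $\mu$ blocks, each containing no digit twice. Also partition the variables into blocks so that all occurrences of the variables of one block lie in equations with distinct digits. A variable shares a digit with fewer than $9\mu$ others, so a greedy choice needs at most $9\mu$ such blocks. Give each block of either kind two machines, labelled 0 and 1. Thus $m\le20\mu$.

If equation $E$ has digit $f$, put $w_E=4^f$. For a variable $u$, put $w_u=\sum_{E\ni u}w_E$. Create a job $u$ of length $w_u$, which may use either machine of the block of $u$. For each occurrence of $u$ in an equation $E$ and each $s\in\{0,1\}$, create a job $(u,E,s)$ of length $w_E$. It may use machine $s$ of the block of $u$ or machine $s$ of the block of $E$.

Give both machines of a variable block $X$ the quota $\sum_{u\in X}w_u$. For an equation block $X$, give machine 1 the quota $\sum_{E\in X}w_E$ and machine 0 the quota $\sum_{E\in X}(|E|-1)w_E$. The lengths and the quotas both total $3\sum_uw_u$, so a schedule which respects the quotas meets them exactly. On any machine at most three jobs can contribute to one digit, so the quotas must be met digit by digit in base 4.

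The quotas of a variable block now say the following. If job $u$ is on machine $s$, then all jobs $(u,E,s)$ are on equation machines and all jobs $(u,E,1-s)$ are on the other machine of the variable block. Interpret this as $u=s$. The quotas of the equation blocks then say that exactly one variable of each equation equals one. Hence the quotas can be respected if and only if the system has a solution.

All quotas are less than $4^k$. For each machine, add a job which may use only that machine and whose length is $4^k$ minus the quota. Give every prohibited pair the processing time $4^k+1$. The optimal value is at most $4^k$ if the formula is satisfiable, and at least $4^k+1$ otherwise. Since $\varepsilon4^k<1$, the heuristic distinguishes these cases. Finally, $\log(1/\varepsilon)\le2k+2$, so $m\log(1/\varepsilon)=O(N+k)$ with an absolute constant. As $k$ is fixed, the theorem follows. □

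Under the exponential time hypothesis, Theorem 3 and the sparsification lemma [10] bound $\gamma$ below by a positive constant independent of $\varepsilon$. The order $m\log(1/\varepsilon)$ of our exponent would then be optimal for each fixed $\varepsilon\le2^{-16}$. However, Chen et al. [5] report recent preprints which claim to refute that hypothesis, so we assert only the reduction. Theorems 1 and 2 use no complexity assumption.

## 5. Concluding remarks

For every fixed $\varepsilon$, heuristic WLP′ replaces the ratio 2 of Potts [15] by $1+\varepsilon$, and it replaces the $m^{O(m)}$ term of both [15] and [11] by $2^{O(m)}$. It is therefore a polynomial approximation scheme whenever $m=O(\log n)$, whereas the bound of [11] gives this for $m=O(\log n/\log\log n)$. The saving comes from Lemma 1: a few machines may need very fine thresholds, but the product of the weights is at most $2^m$.

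The constants in our bounds are large, and no improvement is claimed over specialized methods for very small $m$, such as $m=2$. Nor does the method improve the ratio attainable in polynomial time for unrestricted $m$. We leave open whether the factor $\log\varepsilon^{-1}$ can be removed from the base in Theorem 2, and whether the exponent $m-1$ obtained in [5] for uniform machines can be reached for unrelated machines.
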